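# Exact likelihood-based estimation for a singular stochastic partial differential equation: the dynamical sine-Gordon model for all $\beta^2<8\pi$

Claude

*Autonomous unpublished manuscript*

**Summary.** The dynamical sine-Gordon equation on the two-dimensional torus is a field version of the diffusion with periodic drift, and its solution is only a distribution. We consider the equation with a mass term, started from the Gaussian free field and regularized by smoothing the argument of the sine. For every $\beta^2<8\pi$, which is the whole subcritical range, and for every coupling and time horizon, we prove that finitely many smooth space–time averages of the field converge in law as the cut-off is removed. The density of the limit is an absolutely convergent series. This series yields a bounded unbiased estimator of the likelihood, simultaneously in the amplitude and phase of the drift. Its expected cost is finite, given routines for the kernels of the linear equation. If the averages are recorded with non-degenerate Gaussian error, then the data, and the posterior under a prior of bounded support, can be simulated exactly in finite expected time.

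*Keywords*: Antithetic variables; Bernoulli factory; Exact simulation; Monte Carlo maximum likelihood; Poisson estimator; Renormalization

## 1. Introduction

Beskos *et al.* (2006) showed that likelihood inference for a diffusion need not involve any discretization. Girsanov's formula writes the likelihood as an expectation over a Gaussian path, and this expectation can be estimated from finitely many random points. Their running example was $\mathrm dX_s=\sin(X_s-\vartheta)\,\mathrm ds+\mathrm dB_s$. Placing such a diffusion at every point of a two-dimensional torus, and coupling the points by a Laplacian, leads to the *dynamical sine-Gordon equation*

$$\partial_tu=\tfrac12\Delta u-u+\lambda\sin(\beta u-\vartheta)+\xi, \tag{1}$$

where $\xi$ is space–time white noise. Equations of this type describe the roughening of crystal surfaces (Chui and Weeks, 1978).

Equation (1) lacks both ingredients of the exact method. The field has no point values to unveil. The sine must be multiplied by a constant that diverges as a cut-off is removed, so the quadratic term in Girsanov's formula is infinite. The model is *defined* as a limit of approximations, and we ask whether inference can nevertheless be carried out in the limit itself.

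Earlier work falls into three groups. The first treats finite dimensional diffusions. It runs from the Poisson estimator (Wagner, 1988) and the exact algorithm (Beskos and Roberts, 2005), through simultaneous likelihood estimators (Beskos *et al.*, 2009), to exact simulation of multivariate elliptic diffusions (Blanchet and Zhang, 2020), which is now possible at finite expected cost (Blanchet *et al.*, 2026).

The second constructs pathwise solutions of equation (1). This becomes harder at an infinite sequence of thresholds for $\beta^2$, starting at $4\pi$ and accumulating at the critical value $8\pi$. Solutions up to a random time were obtained by Hairer and Shen (2016) for $\beta^2<16\pi/3$ and by Chandra *et al.* (2018) for $\beta^2<8\pi$. Global solutions were obtained by Chandra *et al.* (2024) slightly beyond $4\pi$, and by Bringmann and Cao (2024) for $\beta^2<6\pi$.

The third treats the equilibrium measure; see Fröhlich (1976), Benfatto *et al.* (1982), Nicolò *et al.* (1986) and Bonnefont *et al.* (2026). We know of no published convergent formula for the law of the dynamics over an arbitrary horizon, nor of an exact Monte Carlo method for it.

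We take as data finitely many smooth space–time averages of the field, started from the Gaussian free field. For every $\beta^2<8\pi$, every $\lambda$ and every horizon we prove the following.

(a) The regularized data converge in law. The limiting likelihood is an explicit, absolutely convergent series, and it is an entire function of $\theta=(\lambda,\vartheta)$ (theorem 2).

(b) A single random configuration of finitely many points gives an unbiased estimator of the likelihood for all $\theta$. It is bounded on compact sets of $\theta$ and has finite expected cost (theorem 3).

(c) With non-degenerate Gaussian measurement error, the data and the posterior on a compact parameter set can be sampled exactly at finite expected cost (theorem 4).

All three rest on one pointwise inequality (theorem 1). The $n$th term in the expansion of Girsanov's density is an integral over $n$ signed points. Once $\beta^2\geqslant4\pi$, these integrals need not converge absolutely. We average the integrand over a finite group of antithetic transformations that is determined by the points. The average is dominated by a random forest density, with a total weight that decays like a negative power of $n!$.

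Several ingredients are borrowed. The expansion is a form of the response field formalism of Martin *et al.* (1973). The analysis of neutral clusters scale by scale comes from the equilibrium literature above. Chandra *et al.* (2018) used charge and parity symmetries to cancel divergences in the dynamics. The smoothing of point charges goes back to Onsager (1939), and Blanchet and Zhang (2020) used Bernoulli factories to turn density estimators into samplers. The new step is to make the cancellations pointwise and to control them at all orders at once.

The results have three limitations. Our cut-off smooths the argument of the sine, whereas the pathwise theory smooths the noise; we expect the limits to agree, but we neither prove nor use this. Result (c) requires measurement error, although (a) and (b) do not. Finally, the constants are large, and we make no claim of practical efficiency.

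Section 2 defines the model and Section 3 constructs the antithetic average. Sections 4, 5 and 6 give the likelihood formula, the estimator and the exact samplers. Section 7 concludes. Background material and proofs are in the appendices.

## 2. The model and its Girsanov expansion

Let $\mathbb T=(\mathbf R/\mathbf Z)^2$ and $\Lambda=[0,T]\times\mathbb T$. For $z=(t,x)$, with $x_1,x_2\in[-\frac12,\frac12]$, put
$$|z|=\max(|t|^{1/2},|x_1|,|x_2|).$$
A ball of radius $r\leqslant\frac12$ has volume $8r^4$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mathbf R\times\mathbb T)$, and $*$ denotes space–time convolution.

Let $G$ be the causal Green function of $L=\partial_t+1-\frac12\Delta$. Then $Z=G*\xi$ is the stationary solution of the linear equation. We denote its covariance function by $Q$. Throughout,
$$\gamma:=\beta^2/4\pi\in(0,2).$$

Let $\rho$ be a smooth probability density on $\mathbf R\times\mathbf R^2$ that is even in $x$ and has compact support in $\{t>0,|z|<1\}$. For $0<\varepsilon<\frac14$ set $\rho_\varepsilon(t,x)=\varepsilon^{-4}\rho(t/\varepsilon^2,x/\varepsilon)$. The regularized model is

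$$u_\varepsilon=Z+G*b_\varepsilon(u_\varepsilon),\qquad b_\varepsilon(u)=\lambda c_\varepsilon\sin(\beta\rho_\varepsilon*u-\vartheta)\,\mathbb I_\Lambda, \tag{2}$$

where $c_\varepsilon=\exp[\beta^2\operatorname{var}\{(\rho_\varepsilon*Z)(0)\}/2]\asymp\varepsilon^{-\gamma}$. The drift is bounded and acts with a positive delay, so equation (2) has a unique solution. At time 0 the field is the massive Gaussian free field $Z(0,\cdot)$.

Let $f=(f_1,\ldots,f_m)$ be linearly independent smooth functions with compact support in $(0,T)\times\mathbb T$. The data are
$$Y_\varepsilon=\langle f,u_\varepsilon\rangle+e,$$
where $e\sim N(0,\Sigma)$ is independent of $\xi$. We allow $\Sigma=0$ until Section 6. The frequency $\beta$ is known, and $\theta\in\Theta=[-\lambda_0,\lambda_0]\times[0,2\pi]$ for an arbitrary $\lambda_0$.

Constants $C$ may change from line to line. They may depend on $\beta,T,\lambda_0,f,\Sigma$ and $\rho$, but never on $n,N,\varepsilon,k,y$ or $\theta$.

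Define
$$g(w)=\int f(z)\,G(z-w)\,\mathrm dz,\qquad\Gamma_0=\langle g,g^{\mathrm T}\rangle,\qquad\Gamma=\Gamma_0+\Sigma .$$
Since $L^*g=f$, the matrix $\Gamma_0$ is positive definite. Let $G^\varepsilon=\rho_\varepsilon*G$ and $v^\varepsilon=G^\varepsilon*g$, and let $Q^\varepsilon$ be the covariance function of $\rho_\varepsilon*Z$. For $\varepsilon=0$ these mean $G$, $v=G*g$ and $Q$.

For points $\mathbf z\in\Lambda^n$, *charges* $\sigma\in\{-1,1\}^n$, a vector $k\in\mathbf C^m$ and functions $\psi$ and $\zeta$, put

$$\begin{aligned}F_\varepsilon(\mathbf z,\sigma;k,\psi,\zeta)={}&\prod_{j=1}^n\sigma_j\Big\{k\cdot g(z_j)+\psi(z_j)+\beta\sum_{i\ne j}\sigma_iG^\varepsilon(z_i-z_j)\Big\}\\&\times\exp\Big[-\tfrac12k\cdot\Gamma_0k-\sum_j\sigma_j\{\beta k\cdot v^\varepsilon(z_j)+\zeta(z_j)\}-\beta^2\sum_{i<j}\sigma_i\sigma_jQ^\varepsilon(z_i-z_j)\Big].\end{aligned}\tag{3}$$

The dot product is bilinear, and omitted arguments $\psi,\zeta$ are zero. With $q=\sum_j\sigma_j$, define

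$$T_n^\varepsilon(k,\psi)=\frac1{2^nn!}\sum_\sigma\exp(-\mathrm i\vartheta q)\int_{\Lambda^n}F_\varepsilon(\mathbf z,\sigma;k,\psi)\,\mathrm d\mathbf z. \tag{4}$$

*Lemma 1.* For $\varepsilon>0$, real $k$ and bounded real $\psi$,
$$\mathbb E\exp\{\mathrm ik\cdot\langle f,u_\varepsilon\rangle+\langle\psi,b_\varepsilon(u_\varepsilon)\rangle\}=\sum_{n\geqslant0}\lambda^nT_n^\varepsilon(k,-\mathrm i\psi).$$
If $N\geqslant n$ and $|\psi|\leqslant C_0N^{1/2}$, then $|T_n^\varepsilon(k,-\mathrm i\psi)|\leqslant(Cc_\varepsilon N^{1/2})^n/n!$, where $C$ also depends on $C_0$.

## 3. Antithetic averaging over neutral clusters

Set
$$\delta=(2-\gamma)/3,\qquad\alpha=4-\delta=2+\gamma+2\delta,\qquad a=\alpha/4,\qquad J=\lceil4/\delta\rceil,\qquad K=100J.$$
Then $\frac12<a<1$. Given $N\geqslant\max(n,256)$, let $r=N^{-1/4}$ and $s_h=rK^{-h}$ for $h=0,1,\ldots$. In this section $0\leqslant\varepsilon\leqslant r/K$. Let $H$ be the largest $h$ with $s_h\geqslant K\varepsilon$, so that $H=\infty$ if $\varepsilon=0$. We ignore the null set on which two points have the same time.

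### 3.1. The hierarchy

We group the points into *blocks*. The *root* of a block is its latest point. Initially each point is a block. For $h=H,H-1,\ldots,0$ we proceed as follows.

*Step 1*: join two blocks if their roots are within distance $s_h$. A block that is joined to no other is *isolated* at level $h$.

*Step 2*: call the union of the blocks in a connected component a *cluster* of level $h$. It is *light* if it has at most $J$ points and *heavy* otherwise.

*Step 3*: merge each light cluster into one block. Leave the blocks of heavy clusters unchanged.

If $H=\infty$, all points are isolated at sufficiently fine levels, so the procedure is well defined.

*Definition 1.* A *molecule* is a block that is maximal among those that are isolated at some level. A point in no molecule is *bare*. There are no bare points when $\varepsilon=0$.

*Definition 2.* Let $A$ be a block that is isolated at some level, and let $M$ be the molecule containing it. Let $R_A$ be the largest $s_h$ at which $A$ is isolated and, if $|A|\geqslant2$, let $r_A$ be the smallest. We call $A$ *flippable* if
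$$\sum_{j\in A}\sigma_j=0\qquad\text{and}\qquad\eta_A:=(r_A/R_A)^2R_M^{-\delta}\leqslant1 .$$
If the root of $A$ is $(t_o,x_o)$, the *flip* of $A$ replaces $(t_j,x_j,\sigma_j)$ by $(t_j,2x_o-x_j,-\sigma_j)$ for every $j\in A$.

Let $\mathcal A$ be the family of flippable blocks. For $\omega\in\{-1,1\}^{\mathcal A}$, let $(\mathbf z^\omega,\sigma^\omega)$ be the result of flipping those $A$ with $\omega_A=-1$. The *antithetic average* is

$$F^\circ_\varepsilon(\mathbf z,\sigma;k,\psi,\zeta)=2^{-|\mathcal A|}\sum_\omega F_\varepsilon(\mathbf z^\omega,\sigma^\omega;k,\psi,\zeta). \tag{5}$$

*Lemma 2.* We have $|\mathcal A|\leqslant n$. The flips commute, and they preserve the hierarchy, the family $\mathcal A$ and the total charge $q$. For $\varepsilon>0$, equation (4) remains true with $F_\varepsilon^\circ$ in place of $F_\varepsilon$.

#### 3.1.1. Example: a dipole

Take $\varepsilon=0$, $n=2$ and $\sigma=(1,-1)$, with $z_1$ the later point and $d=|z_1-z_2|$ small. The most singular part of $F_0$ is proportional to
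$$G(z_1-z_2)\exp[\beta^2Q(z_1-z_2)-\beta k\cdot\{v(z_1)-v(z_2)\}].$$
It has order $d^{-2-2\gamma}$, which is not integrable when $\beta^2\geqslant4\pi$. The flip reverses the sign of this term. It also preserves the spatial dipole moment, so it changes the exponent by only $O(d^2)$. The average therefore has order $d^{-2\gamma}$, which is integrable for $\beta^2<8\pi$.

### 3.2. The main inequality

Define
$$\Phi_N(\mathbf z)=\sum_{\mathcal F}\ \prod_{\{i,j\}\in\mathcal F}\Big(\frac r{|z_i-z_j|}\Big)^\alpha,$$
where the sum is over the forests on $\{1,\ldots,n\}$ whose edges all have length at most $r$. Appendix A.3 shows that $\int_{\Lambda^n}\Phi_N\leqslant C^n$.

For a function $\varphi$ write $[\varphi]=\sup(|\partial_t\varphi|+|\nabla_x^2\varphi|)$.

*Theorem 1.* Let $\beta^2<8\pi$, $N\geqslant\max(n,256)$ and $0\leqslant\varepsilon\leqslant r/K$. Let $k$ be real with $|k|\leqslant N$. Let $\psi$ and $\zeta$ be complex functions with
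$$|\psi|\leqslant C_0N^{1/2},\qquad[\zeta]\leqslant C_0N^{1/2},\qquad|\operatorname{Re}\zeta|\leqslant C_0 .$$
Then, with $C$ also depending on $C_0$,
$$|F_\varepsilon^\circ(\mathbf z,\sigma;k,\psi,\zeta)|\leqslant C^nN^{an}\,\Phi_N(\mathbf z).$$

With $N$ of order $n$, the $n$th term of the expansion is at most $C^n(n!)^{a-1}$. This is why no smallness of $\lambda$ or $T$ is needed.

## 4. An exact formula for the likelihood

For $y,\kappa\in\mathbf R^m$ and $n\geqslant0$, set

$$k=\kappa-\mathrm i\Gamma^{-1}y,\qquad N=256+n+|\kappa|+|\Gamma^{-1}y|^2, \tag{6}$$

and define
$$I_y(n,\kappa,\mathbf z,\sigma)=(2\pi)^{-m}\exp(-\mathrm ik\cdot y-\tfrac12k\cdot\Sigma k)\,F_0^\circ(\mathbf z,\sigma;k).$$
This quantity involves neither $\theta$ nor the cut-off.

*Theorem 2.* Let $\beta^2<8\pi$. For every $T$ and $\theta$, the data $Y_\varepsilon$ from model (2) converge in law as $\varepsilon\to0$. The law of the limit $Y$ does not depend on $\rho$, and it has the continuous density

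$$p(y;\theta)=\sum_{n\geqslant0}\frac{\lambda^n}{2^nn!}\sum_\sigma\exp(-\mathrm i\vartheta q)\int_{\mathbf R^m}\int_{\Lambda^n}I_y(n,\kappa,\mathbf z,\sigma)\,\mathrm d\mathbf z\,\mathrm d\kappa. \tag{7}$$

The sums and integrals converge absolutely, locally uniformly in $(\lambda,\vartheta)\in\mathbf C^2$. In particular the likelihood is an entire function of $\theta$.

Equation (7) plays the part of corollary 1 of Beskos *et al.* (2006).

## 5. The simultaneous estimator

We count cost in exact real arithmetic. Elementary functions, integer parts, and uniform and Gaussian draws have unit cost. So do evaluations of $G,Q,g$ and $v$, and $\Gamma$ is given. These objects all belong to the linear equation.

Let $2c_1$ be the smallest eigenvalue of $\Gamma$. The following algorithm samples one term of equation (7).

*Step 1*: draw $n\geqslant0$ with probability $P(n)=3\times4^{-n-1}$. Draw $\kappa$ from the density $\pi_0(\kappa)\propto\exp(-c_1|\kappa|)$. Define $k$ and $N$ by expression (6).

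*Step 2*: draw a tree on $\{0,1,\ldots,n\}$ from a Prüfer code with independent letters. Give the letter 0 weight $N$ and every other letter weight 1.

*Step 3*: place each child of 0 uniformly in $\Lambda$. Displace every other vertex from its parent independently, with density $(\delta N/32)(r/|z|)^\alpha$ on $|z|\leqslant r$. If a point falls outside $\Lambda$, return 0.

*Step 4*: draw independent uniform charges and compute the average (5).

*Step 5*: return the function

$$\theta\mapsto\hat p(y;\theta)=\frac{\lambda^n\operatorname{Re}\{\exp(-\mathrm i\vartheta q)\,I_y(n,\kappa,\mathbf z,\sigma)\}}{n!\,P(n)\,\pi_0(\kappa)\,\pi_N(\mathbf z)}. \tag{8}$$

Here $\pi_N$ is the density of the points, given by equation (15). For $n=0$ there are no points and $\pi_N=1$.

*Theorem 3.* Let $\beta^2<8\pi$. For all $y$ and $\theta$ we have $\mathbb E\,\hat p(y;\theta)=p(y;\theta)$, and almost surely

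$$\sup_{\theta\in\Theta}|\hat p(y;\theta)|\leqslant C\exp(-\tfrac12y\cdot\Gamma^{-1}y+C|y|^{2a}). \tag{9}$$

The expected cost is bounded uniformly in $y$. If $\bar p$ is the average of $n'$ independent copies, then for a finite constant $C_y$,
$$\mathbb E\sup_{\theta\in\Theta}|\bar p(y;\theta)-p(y;\theta)|^2\leqslant C_y/n' .$$

The whole likelihood surface is thus estimated at the usual Monte Carlo rate. If the maximum likelihood estimate in $\Theta$ is unique, the maximizers of $\bar p$ converge to it in probability.

## 6. The acceptance method

The estimator (8) can be negative, and in general a sign cannot be removed without further information (Jacob and Thiery, 2015). Here that information is a lower bound with the same Gaussian rate as inequality (9).

*Lemma 3.* Suppose that $\Sigma$ is positive definite, and let $\nu=3-1/a<2$. Then for all $y$ and $\theta\in\Theta$,
$$p(y;\theta)\geqslant C^{-1}\exp(-\tfrac12y\cdot\Gamma^{-1}y-C|y|^\nu).$$

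Hence there is a constant $C_1>1$ such that $|\hat p(y;\theta)|\leqslant U(y)$ and $p(y;\theta)\geqslant\ell(y)$ on $\Theta$, where
$$U(y)=C_1\exp(-\tfrac38y\cdot\Gamma^{-1}y),\qquad\ell(y)=C_1^{-1}\exp(-\tfrac58y\cdot\Gamma^{-1}y).$$
The samplers take one such constant as an input.

Comparing a uniform variable with $(1-\hat p/U)/2$ gives a coin with success probability $(1-p/U)/2$. The Bernoulli factory of Appendix A.4 doubles this probability. Exchanging heads and tails then gives a coin with success probability exactly $p(y;\theta)/U(y)$, which we call the *acceptance coin*.

*Theorem 4.* Let $\beta^2<8\pi$ and let $\Sigma$ be positive definite.

(a) Fix $\theta\in\Theta$. Draw $y\sim N(0,4\Gamma/3)$ repeatedly until its acceptance coin succeeds. The output has exactly the law of $Y$, and the expected cost is finite.

(b) Fix $y$ and a prior on $\Theta$ that can be sampled at finite expected cost. Draw $\theta$ from the prior repeatedly until its acceptance coin succeeds. The output has exactly the posterior law, and the expected cost is finite.

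Part (b) also holds for singular $\Sigma$ whenever a positive lower bound for $p(y;\cdot)$ on $\Theta$ is known.

## 7. Conclusions

The model studied here has no point values and no drift function. Even so, throughout the subcritical range its likelihood is the mean of a bounded function of finitely many random points. All the cancellations that are needed beyond the constant $c_\varepsilon$ are carried out by a finite antithetic average.

Three questions remain open. A version of lemma 3 for $\Sigma=0$ would give exact simulation without measurement error. The limit in theorem 2 should be identified with the pathwise solution of Chandra *et al.* (2018). For practical use, the growth of the constants with $T$ and $m$ must be controlled, presumably by a sequential version of the estimator.

## Appendix A: Background material

### A.1. Kernel estimates

Let $p_t$ be the heat kernel of $\frac12\Delta$ on $\mathbb T$. Then
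$$G(t,x)=\mathrm e^{-t}p_t(x)\,\mathbb I[t>0],\qquad Q(t,x)=\tfrac12\int_{|t|}^\infty\mathrm e^{-s}p_s(x)\,\mathrm ds .$$
Put $P^\varepsilon=\rho_\varepsilon*Q$. All these kernels are even in $x$, and
$$L_wP^\varepsilon(z-w)=G^\varepsilon(z-w),\qquad L_w^*G^\varepsilon(z-w)=\rho_\varepsilon(z-w),$$
with $\rho_0$ the Dirac mass.

Let $\partial^j$ denote any derivative of order $j\leqslant4$, where a time derivative counts twice. Uniformly in $\varepsilon\geqslant0$,

$$|\partial^jG^\varepsilon(z)|\leqslant C(|z|+\varepsilon)^{-2-j},\qquad|\partial^jP^\varepsilon(z)|+|\partial^jQ^\varepsilon(z)|\leqslant C(|z|+\varepsilon)^{-j}, \tag{10}$$

with $j\geqslant1$ in the second bound. Write $l(R)=(2\pi)^{-1}\log(1/R)$. For $|z|\leqslant1$ and $2\varepsilon\leqslant R\leqslant\frac14$,

$$P^\varepsilon(z),\ Q^\varepsilon(z)=l(|z|+\varepsilon)+O(1),\qquad\int_{|w|>R}G^\varepsilon(w)^2\,\mathrm dw=l(R)+O(1). \tag{11}$$

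For $\varepsilon=0$ these follow from the Gaussian form of $p_t$. For $\varepsilon>0$ they follow by convolution. One places the derivatives on $\rho_\varepsilon$ when $|z|\leqslant4\varepsilon$, and uses $|G^\varepsilon-G|(w)\leqslant C\varepsilon|w|^{-3}$ when $|w|\geqslant2\varepsilon$.

Let $B$ be a ball of radius $R/4$. Let $\chi$ be a smooth cut-off that is supported inside $B$, equals 1 on the concentric ball of radius $R/8$ and satisfies $|\partial^j\chi|\leqslant CR^{-j}$. If $V$ is smooth on $B$ and $z$ is within $R/100$ of the centre, then
$$V(z)=\int G(w-z)\,L^*(\chi V)(w)\,\mathrm dw .$$
Integrating by parts in the term containing $\nabla\chi\cdot\nabla V$ gives

$$|V(z)|\leqslant CR^{-2}\|V\|_{L^2(B)}+CR^2\sup_B|L^*V|. \tag{12}$$

The same proof applies when $V$ takes values in a finite dimensional normed space.

### A.2. A norm for functions of the flips

A function on $\{-1,1\}^{\mathcal A}$ has a unique expansion
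$$\varphi(\omega)=\sum_{\mathcal B\subseteq\mathcal A}\hat\varphi(\mathcal B)\prod_{A\in\mathcal B}\omega_A .$$
Its mean is $\bar\varphi=\hat\varphi(\emptyset)$. Put $\eta_{\mathcal B}=\prod_{A\in\mathcal B}\eta_A$ and
$$\|\varphi\|_*=\sum_{\mathcal B}|\hat\varphi(\mathcal B)|/\eta_{\mathcal B}.$$
Because $\eta_A\leqslant1$, we have $\eta_{\mathcal B\triangle\mathcal B'}\geqslant\eta_{\mathcal B}\eta_{\mathcal B'}$. The norm is therefore submultiplicative, and

$$|\hat\varphi(\mathcal A)|\leqslant\eta_{\mathcal A}\|\varphi\|_*,\qquad\|\exp\varphi\|_*\leqslant\exp(\operatorname{Re}\bar\varphi+\|\varphi-\bar\varphi\|_*). \tag{13}$$

### A.3. Random forests

In a Prüfer code each vertex appears one time fewer than its degree. So step 2 of Section 5 produces a given tree, in which vertex 0 has degree $d$, with probability $N^{d-1}(N+n)^{1-n}$. Put
$$w_{ij}=(\delta/32)(r/|z_i-z_j|)^\alpha\,\mathbb I[|z_i-z_j|\leqslant r].$$
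On $\Lambda^n$ the points have density

$$\pi_N(\mathbf z)=\Big(\frac N{N+n}\Big)^{n-1}\sum_{\text{trees}}T^{-d}\prod_{\text{edges }\{i,j\}\not\ni0}w_{ij}\ \geqslant\ C^{-n}\Phi_N(\mathbf z). \tag{14}$$

The inequality holds because $N\geqslant n$ and every forest can be attached to vertex 0. In particular $\int_{\Lambda^n}\Phi_N\leqslant C^n$.

Let $\mathcal L$ be the Laplacian matrix of the weights $w_{ij}$. The matrix–tree theorem (Stanley (1999), chapter 5) evaluates the sum over trees as a determinant:

$$\pi_N(\mathbf z)=\{N/(N+n)\}^{n-1}\det(T^{-1}I+\mathcal L). \tag{15}$$

### A.4. A Bernoulli factory

Suppose that independent coins with unknown success probability $x$ are available, and that $2x\leqslant1-\tau$ for a known $\tau\in(0,1)$. Huber (2016) gave an algorithm that produces a coin with success probability $2x$. It uses at most $19/\tau$ input coins on average, and a proportional amount of other work.

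## Appendix B: Proofs of main results

### B.1. Proof of lemma 1

Write $b_\varepsilon(Z)=\lambda b$, so that $|b|\leqslant c_\varepsilon$. By Girsanov's theorem the expectation in the lemma equals $\mathbb E[\exp\{\mathrm i\xi(k\cdot g)\}\mathcal M_\lambda]$, where
$$\mathcal M_\lambda=\exp\Big(\lambda\int b\,\mathrm d\xi-\tfrac12\lambda^2\|b\|_2^2+\lambda\langle\psi,b\rangle\Big).$$
The Picard series of this stochastic exponential converges in $L^2$ for all complex $\lambda$. The coefficient of $\lambda^n$ is the iterated integral of $\prod_jb(z_j)\{\xi(\mathrm dz_j)+\psi(z_j)\,\mathrm dz_j\}$ over $t_1>\cdots>t_n$.

We use the duality $\mathbb E(X\int h\,\mathrm d\xi)=\int\mathbb E(h_z\,\mathrm D_zX)\,\mathrm dz$ for adapted $h$, where $\mathrm D$ is the Malliavin derivative (Nualart (2006), section 1.3). Apply it at $z_1,\ldots,z_n$ in turn. Since $\mathrm D_{z_i}b(z_j)=0$ for $t_j\leqslant t_i$, the coefficient of $\lambda^n$ in the expectation is
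$$\int_{t_1>\cdots>t_n}\mathbb E\Big[\prod_j\{\mathrm D_{z_j}+\psi(z_j)\}\Big(\exp\{\mathrm i\xi(k\cdot g)\}\prod_jb(z_j)\Big)\Big]\mathrm d\mathbf z .$$

Now write $\sin x=\sum_\sigma\sigma\exp(\mathrm i\sigma x)/2\mathrm i$. The function being differentiated becomes a combination of terms $\exp\{\mathrm i\xi(V)\}$, with $V=k\cdot g+\beta\sum_j\sigma_jG^\varepsilon(z_j-\cdot)$. On such a term $\mathrm D_z$ acts as multiplication by $\mathrm iV(z)$, and the expectation is $\exp(-\|V\|_2^2/2)$. The factor $c_\varepsilon^n$ cancels the $n$ diagonal terms of $\|V\|_2^2$. Symmetry in the labels gives equation (4).

For complex $\lambda$ we have
$$\mathbb E|\mathcal M_\lambda|\leqslant\exp(|\lambda|^2c_\varepsilon^2T/2+|\lambda|c_\varepsilon T\sup|\psi|).$$
On the circle $|\lambda|=n/(c_\varepsilon N^{1/2})$ this is at most $C^n$. Cauchy's estimate gives the stated bound. ∎

### B.2. Proof of lemma 2

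A light cluster becomes one block, and a heavy cluster stays connected at all coarser levels. The clusters of successive levels therefore form nested partitions. Any two blocks are nested or disjoint, so there are at most $n$ blocks with two or more points. Also, the levels at which a given block is isolated form an interval.

A block that is present at the start of level $h$ is connected by fewer than $J$ edges, each of length at most $s_{h+1}$. This gives three facts that we use repeatedly.

(i) Such a block has diameter at most $s_h/100$.

(ii) Points in different clusters of level $h$ are more than $0.98s_h$ apart.

(iii) If $A$ is isolated at level $h$, every point outside $A$ is more than $0.99s_h$ from its root.

Flip $A$, and let $r_A=s_h$. The flip is an isometry of $A$ that fixes its root and all times. By (i) and (iii), no edge of a level finer than $h$ joins $A$ to its complement, either before or after the flip. Those levels are therefore unchanged. From level $h$ onwards the construction sees only the root and size of $A$, so the whole hierarchy is unchanged.

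The charge of a block or cluster is negated if it lies within $A$ and is otherwise unchanged. So $\mathcal A$ and $q$ are preserved.

Flips of disjoint blocks clearly commute. If $B\subset A$, with roots at the spatial positions $x_B$ and $x_A$, then both orders send a point of $B$ from $x$ to $x+2x_A-2x_B$. They also agree outside $B$.

Finally, partition the configurations by their time order, their hierarchy and $\mathcal A$. On each part every flip is a measure preserving involution. Averaging over the flips therefore leaves equation (4) unchanged. ∎

### B.3. Proof of theorem 1

Fix a configuration and regard all positions and charges as functions of $\omega$. The roots of molecules and the bare points do not move. For a molecule $M$, write $o$ for its root and $R=R_M=s_{h_M}$. A molecule has at most $J$ points, so any count within one molecule is bounded by a constant.

Let $\mathcal E$ be the exponent in equation (3). Let $V_j$ be the $j$th factor of the product in equation (3), multiplied by $\omega_A$ for each flippable $A$ with root $j$. Then $F_\varepsilon^\circ$ is the coefficient of $\exp(\mathcal E)\prod_jV_j$ at $\mathcal A$. By expression (13),

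$$|F_\varepsilon^\circ|\leqslant\eta_{\mathcal A}\,\|\exp\mathcal E\|_*\prod_j\|V_j\|_* . \tag{16}$$

#### B.3.1. A flip has a second-order effect

Let $A\subseteq M$ be a flippable block or $M$ itself, and hold the flips of strictly larger blocks at $+1$. Let $\varphi$ be a function on the ball of radius $R_A/100$ about the root of $A$, with $[\varphi]$ finite there. Consider $\varphi_A=\sum_{i\in A}\sigma_i\varphi(z_i)$.

The $i$th summand depends only on the flips of blocks containing $i$. So $\hat\varphi_A(\mathcal B)=0$ unless $\mathcal B$ is a chain under inclusion.

Let $\mathcal B$ be a non-empty chain with smallest member $B$. Write $o_B$ for the root of $B$, and $z_i'$ for the reflection of $z_i$ about it. Since $B$ is neutral, flipping it changes $\varphi_A$ by
$$-\sum_{i\in B}\sigma_i\{\varphi(z_i)+\varphi(z_i')-2\varphi(o_B)\}.$$
By Taylor's formula this is $O(r_B^2[\varphi])$. Also $R_{B'}\leqslant r_{B''}$ whenever $B'\subsetneq B''$, so the product $\eta_{\mathcal B}$ telescopes. Thus

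$$|\hat\varphi_A(\mathcal B)|\leqslant Cr_B^2[\varphi],\qquad\eta_{\mathcal B}\geqslant R^{-\delta}(r_B/R_A)^2, \tag{17}$$

and consequently

$$\|\varphi_A-\bar\varphi_A\|_*\leqslant CR^\delta R_A^2[\varphi]. \tag{18}$$

#### B.3.2. Smoothing the molecules

Let $B_M$ be the ball of radius $R/4$ about $o$, with cut-off $\chi$ as in Appendix A.1. By (iii) these balls are disjoint. Write $G_z=G^\varepsilon(z-\cdot)$ and $P_z=P^\varepsilon(z-\cdot)$. For $|z-o|\leqslant R/100$ define
$$S_z=G_z-L[\chi\{P_z-l(R)\}].$$
For a bare point $z$, put $S_z=G_z$.

Since $LP_z=G_z$, we have
$$S_z=(1-\chi)G_z+\chi\,l(R)-(\partial_t\chi-\tfrac12\Delta\chi)\{P_z-l(R)\}+\nabla\chi\cdot\nabla P_z .$$
So $S_z=G_z$ outside $B_M$. Expressions (10) and (11) give, for $j\leqslant2$ and $z,z'$ within $R/100$ of $o$,

$$|\partial_z^jS_z(w)|\leqslant C(R+|w-o|)^{-2-j},\qquad\langle S_z,S_{z'}\rangle=l(R)+O(1). \tag{19}$$

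For the second relation, the first allows us to replace $z$ and $z'$ by $o$ at a cost $O(1)$, and then expression (11) applies.

For $V$ smooth on $B_M$,
$$\langle G_z-S_z,V\rangle=\langle\chi\{P_z-l(R)\},L^*V\rangle .$$
If $i\notin M$, then $L^*G_{z_i}=0$ on $B_M$, by (iii) and $\varepsilon\leqslant R/K$. Hence $\langle S_{z_i},S_{z_j}\rangle=Q^\varepsilon(z_i-z_j)$ whenever $i$ and $j$ are not in a common molecule. Similarly $v^\varepsilon(z)=\langle g,S_z\rangle+v_M(z)$, where
$$v_M(z)=\langle f,\chi\{P_z-l(R)\}\rangle,\qquad|v_M|\leqslant CR^4,\qquad[v_M]\leqslant CR^2 .$$

Define
$$\mathcal S=k\cdot g+\beta\sum_j\sigma_jS_{z_j},\qquad\mathcal S_M=\beta\sum_{j\in M}\sigma_jS_{z_j},\qquad W_M=\beta^2\sum_{i<j\text{ in }M}\sigma_i\sigma_jQ^\varepsilon(z_i-z_j).$$
Expanding $\|\mathcal S\|_2^2$ gives the exact identity

$$\mathcal E=-\tfrac12\|\mathcal S\|_2^2+\sum_M\big(\tfrac12\|\mathcal S_M\|_2^2-W_M\big)+\sum_{\text{bare }j}\log c_\varepsilon-\mathcal E', \tag{20}$$

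where
$$\mathcal E'=\sum_j\sigma_j\zeta(z_j)+\beta\sum_M\sum_{j\in M}\sigma_j\,k\cdot v_M(z_j).$$
We have $|k|\leqslant R^{-4}$ and $[\zeta]\leqslant C_0R^{-2}$. So expressions (13) and (18) give $\|\exp(-\mathcal E')\|_*\leqslant C^n$.

#### B.3.3. The energy between molecules

Put $\varrho_M(w)=R+|w-o|$. By inequalities (18) and (19),
$$\|\mathcal S_M(w)-\bar{\mathcal S}_M(w)\|_*\leqslant D_M(w):=CR^{2+\delta}\varrho_M(w)^{-4}.$$
Let $D=\sum_MD_M$. By the Cauchy–Schwarz inequality,
$$D^2\leqslant C\Big(\sum_MR_M^4\varrho_M^{-4+\delta}\Big)\Big(\sum_MR_M^{2\delta}\varrho_M^{-4-\delta}\Big).$$
The first sum is at most $C\sum_M\int_{B_M}|w-w'|^{-4+\delta}\,\mathrm dw'\leqslant C$, because the balls are disjoint and lie in a bounded region. The second sum has integral at most $Cn$. Hence $\|D\|_2^2\leqslant Cn$.

The function $\mathcal S$ is real. Expanding it about its mean, we obtain

$$\begin{aligned}\|\exp(-\tfrac12\|\mathcal S\|_2^2)\|_*&\leqslant\exp(-\tfrac12\|\bar{\mathcal S}\|_2^2+\langle|\bar{\mathcal S}|,D\rangle+\tfrac12\|D\|_2^2)\\&\leqslant C^n\exp(-\tfrac14\|\bar{\mathcal S}\|_2^2).\end{aligned}\tag{21}$$

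#### B.3.4. The energy within a molecule

For $i\ne j$ in $M$, let $A_{ij}$ be the largest flippable block that contains $i$ but not $j$, or $\{i\}$ if there is none. Since blocks are nested or disjoint, the rectangles $A_{ij}\times A_{ji}$ partition the ordered pairs of distinct points of $M$.

Fix one rectangle $A\times B$. For a pair in it, a flip containing both $A$ and $B$ changes neither $\sigma_i\sigma_j$ nor, by evenness, $Q^\varepsilon(z_i-z_j)$ and $G^\varepsilon(z_i-z_j)$. We may hold such flips at $+1$.

Let $d$ be $\varepsilon$ plus the distance between the roots of $A$ and $B$. By (i) and (iii), $|z_i-z_j|+\varepsilon\asymp d$ on the rectangle. Moreover $R_A\leqslant2d$ if $A$ is flippable, and likewise for $B$.

Apply expression (17) in each of the two variables, using the bounds (10). Every non-constant coefficient of $\sum_{A\times B}\sigma_i\sigma_jQ^\varepsilon(z_i-z_j)$ is then at most $C$ times its weight $\eta_{\mathcal B}$. Summing over the rectangles gives $\|W_M-\bar W_M\|_*\leqslant C$.

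The same bound holds for $\frac12\|\mathcal S_M\|_2^2$ minus its mean, because $\langle|\bar{\mathcal S}_M|,D_M\rangle+\|D_M\|_2^2\leqslant C$ by expression (19).

It remains to evaluate these terms. Let $h_{ij}$ be the finest level at which $i$ and $j$ share a cluster. By (i) and (ii), $|z_i-z_j|+\varepsilon\asymp s_{h_{ij}}$; when $h_{ij}=H$ we use $\varepsilon\asymp s_H$.

Write $q_E$ for the total charge of a set $E$. Let $(h,E)$ range over the levels $h_M<h\leqslant H$ and the clusters $E\subseteq M$ of level $h$. By expressions (11) and (19), for every $\omega$,
$$W_M=\gamma(q_M^2-|M|)\log(1/R)+\gamma\log K\sum_{(h,E)}(q_E^2-|E|)+O(1),$$
$$\tfrac12\|\mathcal S_M\|_2^2=\gamma q_M^2\log(1/R)+O(1).$$
Therefore

$$\|\exp(\tfrac12\|\mathcal S_M\|_2^2-W_M)\|_*\leqslant CR^{-\gamma|M|}\prod_{(h,E)}K^{\gamma(|E|-q_E^2)}. \tag{22}$$

#### B.3.5. The factors $V_j$

For a point $j\in M$ other than the root, let $h_j$ be the finest level at which $j$ is not the latest point of its cluster. For the root put $h_j=h_M$. With $d_j=s_{h_j}$,

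$$\prod_{j\in M}d_j^{-2}=R^{-2|M|}\prod_{(h,E)}K^{2(|E|-1)}. \tag{23}$$

By (ii), any point $i\in M$ that is later than $j$ satisfies $|z_i-z_j|+\varepsilon\geqslant d_j/C$.

Let $X_M$ be the norm of $|\bar{\mathcal S}|+D$ in $L^2(B_M)$. We claim that

$$\|V_j\|_*\leqslant Cd_j^{-2}(1+X_M). \tag{24}$$

A flip with root $j$ does not affect $V_j$. It fixes $z_j$, its change of sign is cancelled by the factor $\omega_A$, and the points that it moves are earlier than $j$ and so contribute nothing.

Any other flippable block containing $j$ has $r_A\geqslant d_j$. By expression (17), we may hold fixed the flips of all such blocks within a given block $A'$, at the price of a factor

$$C\max(1,R_{A'}/d_j)^2 \tag{25}$$

in the norm.

*Contribution from within $M$.* Group the points $i\ne j$ by the rectangles $A\times B$ with $j\in A$ and $i\in B$. A group contributes only if $B$ has a point later than $j$, and then $d\geqslant d_j/C$. With the flips in $A$ held fixed, its contribution has norm at most $Cd^{-2}$, by inequalities (10) and (18). If $A$ is flippable, the factor (25) is at most $C\max(1,d/d_j)^2$. In either case the norm is at most $Cd_j^{-2}$.

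*Contribution from outside $M$.* On $B_M$ we have
$$k\cdot g+\beta\sum_{i\notin M}\sigma_iG_{z_i}=\mathcal S-\mathcal S_M .$$
This function depends only on the flips outside $M$, and $L^*$ maps it to $k\cdot f$. Its norm at $w$ is at most $|\bar{\mathcal S}(w)|+D(w)+CR^{-2}$. By inequality (12) and $|k|\leqslant R^{-4}$, its norm within $R/100$ of $o$ is at most $CR^{-2}(1+X_M)$. Also $|\psi|\leqslant C_0R^{-2}$. The factor (25) with $A'=M$ completes the proof of claim (24).

*Bare points.* For a bare point $j$, let $m_j\geqslant1$ count the bare points within $s_H$ of it. Let $X_j$ be the $L^2$-norm of $|\bar{\mathcal S}|+D$ on the ball of radius $s_H/4$ about $z_j$. This ball meets no $B_M$, and on it $|L^*\mathcal S|\leqslant C(|k|+m_j\varepsilon^{-4})$. Since $V_j=\sigma_j\{\mathcal S(z_j)+\psi(z_j)\}$, inequality (12) gives
$$\|V_j\|_*\leqslant Cs_H^{-2}(X_j+m_j)\leqslant Cs_H^{-2}m_j(1+X_jm_j^{-1/2}).$$

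If several of these balls share a point, each of their centres has $m_j$ at least as large as their number. Hence
$$\sum_MX_M^2+\sum_{\text{bare }j}X_j^2/m_j\leqslant2\|\bar{\mathcal S}\|_2^2+Cn .$$
Using $(1+x)^J\leqslant C\exp(x^2/16)$, the product of all the factors involving $X_M$ and $X_j$ is at most $C^n\exp(\|\bar{\mathcal S}\|_2^2/8)$. This is absorbed by inequality (21).

#### B.3.6. Counting the scales

Consider the neutral blocks in $M$ that are isolated at some level. There are fewer than $|M|$ of them, and those that are not flippable have $(r_A/R_A)^2R^{-\delta}>1$. Each is isolated at exactly $1+\log_K(R_A/r_A)$ levels.

Apart from fewer than $|M|$ mergers, every pair $(h,E)$ consists of a level and a block that is isolated at it. Therefore
$$\prod_{A\in\mathcal A,\,A\subseteq M}\eta_A\leqslant CR^{-\delta|M|}\prod_{(h,E):\,q_E=0}K^{-2}.$$

Combining this with expressions (22) and (23), the exponent of $K$ that is attached to $(h,E)$ is
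$$2(|E|-1)+\gamma(|E|-q_E^2)-2\,\mathbb I[q_E=0]\ \leqslant\ (2+\gamma)(|E|-1)\ \leqslant\ \alpha(|E|-1).$$
Here we used $\gamma<2$ for neutral clusters and $q_E^2\geqslant1$ for the others.

There remains a factor $R^{-(2+\gamma+\delta)}$ for each point of $M$. This equals $r^{-(2+\gamma+\delta)}$ times $K^{2+\gamma+\delta}$ for each level $h<h_M$. Since $c_\varepsilon\leqslant Cs_H^{-\gamma}$, a bare point contributes at most $Cm_j$ times the same expression with $H$ in place of $h_M$.

At each of these levels the block containing the point is not isolated. If its cluster is light then the block grows. This happens fewer than $J$ times for each point, at a total cost $C^n$. If its cluster $E$ is heavy then $\delta|E|>4$, so
$$(2+\gamma+\delta)|E|\leqslant\alpha(|E|-1).$$

Let $n_h$ be the number of clusters of level $h$. Inequality (16) has now become

$$|F_\varepsilon^\circ|\leqslant C^nN^{an}K^{\alpha\sum_h(n-n_h)}\prod_{\text{bare }j}m_j. \tag{26}$$

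Build a forest from the finest level to the coarsest. At level $h$, add edges of length at most $s_h$ until its components are the clusters of that level. It then has $n-n_h$ edges. An edge added at level $h$ is counted $h+1$ times in $\sum_h(n-n_h)$, and it satisfies $r/|z_i-z_j|\geqslant K^h$. So every forest $\mathcal F$ that is built in this way satisfies
$$K^{\alpha\sum_h(n-n_h)}\leqslant K^{\alpha n}\prod_{\{i,j\}\in\mathcal F}(r/|z_i-z_j|)^\alpha .$$
This proves the theorem for $\varepsilon=0$.

For $\varepsilon>0$ it suffices to find at least $C^{-n}\prod m_j$ such forests. Partition space–time into congruent parabolic boxes whose diameter is at most $s_H$ and whose sides are comparable with those of a ball of radius $s_H$. Let $\mu_c$ count the bare points in box $c$, and let $\mu_c'$ count those in the boxes within $s_H$ of it. Summing over the occupied boxes,
$$\sum_c\mu_c\log(\mu_c'/\mu_c)\leqslant\sum_c\mu_c'\leqslant Cn .$$
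Hence $\prod m_j\leqslant C^n\prod_c\mu_c^{\mu_c}\leqslant C^n\prod_c\mu_c^{\mu_c-2}$.

By Cayley's formula the last product counts the choices of a spanning tree on the bare points of each box. Every choice can be used to start the construction at level $H$, and different choices give different forests. Summing over them turns inequality (26) into the assertion. ∎

### B.4. Proof of theorem 2

We use the following elementary bound, which holds because $a<1$:

$$\sum_{n\geqslant0}\frac{C^n(n+x)^{an}}{n!}\leqslant C'\exp(C'x^a),\qquad x\geqslant0. \tag{27}$$

First let $k$ and $\psi$ be real, with $N\geqslant256+n+|k|$ and $|\psi|\leqslant C_0N^{1/2}$. Then, for every $\varepsilon\in(0,\frac14)$,

$$|T_n^\varepsilon(k,-\mathrm i\psi)|\leqslant(CN^a)^n/n!. \tag{28}$$

If $\varepsilon\leqslant r/K$, this follows from lemma 2, theorem 1 and inequality (14). Otherwise $c_\varepsilon\leqslant CN^{\gamma/4}$, and it follows from lemma 1 because $\frac12+\gamma/4\leqslant a$.

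Next let $k=\kappa+\mathrm i\kappa'$ be complex, with $N\geqslant256+n+|\kappa|+|\kappa'|^2$. Put $\tau=\kappa/|\kappa|$, or $\tau=0$ if $\kappa=0$. Split $k$ into $k_2=\tau+\mathrm i\kappa'$ and the real vector $k_1=k-k_2$. Then
$$\exp(-\tfrac12k\cdot\Sigma k)F_\varepsilon(\cdot\,;k)=\exp(-\tfrac12k_1\cdot\Sigma k_1-k_2\cdot\Gamma k_1-\tfrac12k_2\cdot\Gamma k_2)\,F_\varepsilon(\cdot\,;k_1,k_2\cdot g,\beta k_2\cdot v^\varepsilon).$$
The functions $g$ and $v^\varepsilon$ and their derivatives are bounded uniformly in $\varepsilon$, so theorem 1 applies to the last factor. Since $\tau\cdot\Gamma\kappa\geqslant2c_1|\kappa|$, we obtain for $0\leqslant\varepsilon\leqslant r/K$

$$|\exp(-\tfrac12k\cdot\Sigma k)F^\circ_\varepsilon(\cdot\,;k)|\leqslant C^{n+1}N^{an}\Phi_N\exp(-2c_1|\kappa|+\tfrac12\kappa'\cdot\Gamma\kappa'). \tag{29}$$

For a fixed configuration and small $\varepsilon$, the family $\mathcal A$ is the same as for $\varepsilon=0$. So $F_\varepsilon^\circ\to F_0^\circ$ almost everywhere. By lemma 2 and dominated convergence, $T_n^\varepsilon(k)$ tends to
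$$T_n(k)=\frac1{2^nn!}\sum_\sigma\exp(-\mathrm i\vartheta q)\int_{\Lambda^n}F_0^\circ(\mathbf z,\sigma;k)\,\mathrm d\mathbf z .$$
This limit does not depend on the admissible value of $N$, because $T_n^\varepsilon$ does not. It clearly does not depend on $\rho$. It is entire in $k$, as a locally bounded limit of entire functions.

By inequalities (27) and (29), the function $\mathcal G(k)=\exp(-\frac12k\cdot\Sigma k)\sum_n\lambda^nT_n(k)$ is entire, and
$$|\mathcal G(\kappa+\mathrm i\kappa')|\leqslant C\exp(-c_1|\kappa|+\tfrac12\kappa'\cdot\Gamma\kappa'+C|\kappa'|^{2a}).$$
By lemma 1 and inequality (28), the characteristic function of $Y_\varepsilon$ converges to $\mathcal G$ on $\mathbf R^m$. Lévy's continuity theorem gives convergence in law, and Fourier inversion gives a continuous density.

The last bound allows us to move the contour of the inversion integral to $\mathbf R^m-\mathrm i\Gamma^{-1}y$, which yields equation (7). Absolute convergence for complex $\theta$ follows from inequalities (27) and (29), since $|\exp(-\mathrm i\vartheta q)|\leqslant\exp(n|\operatorname{Im}\vartheta|)$. ∎

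### B.5. Proof of theorem 3

Expression (8) is the importance sampling estimator of equation (7), so it is unbiased.

We have $|\exp(-\mathrm ik\cdot y)|=\exp(-y\cdot\Gamma^{-1}y)$. Inequalities (14) and (29) therefore give
$$|\hat p(y;\theta)|\leqslant\frac{C^{n+1}N^{an}}{n!}\exp(-c_1|\kappa|-\tfrac12y\cdot\Gamma^{-1}y).$$
By inequality (27), the fraction is at most $C\exp(C|\kappa|^a+C|y|^{2a})$. Since $a<1$, inequality (9) follows.

The hierarchy can change at level $h$ only if some pairwise distance lies in $(s_{h+1},s_h]$. So at most $n^2$ levels need to be visited, and the hierarchy is found in time polynomial in $n$. The average (5) has at most $2^n$ terms, and equation (15) is a determinant of order $n$. The cost is thus $2^n$ times a polynomial in $n$, which has finite mean under $P$.

Finally, $\hat p$ is a linear combination of $\lambda^n\cos(q\vartheta)$ and $\lambda^n\sin(q\vartheta)$. It therefore extends to an entire function of $\theta$, and inequality (9) holds with a larger $C$ on a complex neighbourhood of $\Theta$. Cauchy's formula bounds $\sup_\Theta|\bar p-p|^2$ by a constant times the integral of $|\bar p-p|^2$ over a fixed product of contours. The expectation of that integral is at most $C_y/n'$. ∎

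### B.6. Proof of lemma 3

Write $\langle f,u_\varepsilon\rangle=\xi(g)+\Xi$, where $\Xi=\langle g,b_\varepsilon(u_\varepsilon)\rangle$. Apply lemma 1 and inequality (28) with $k=0$, $\psi=s\cdot g$ and $N=256+n+|s|^2$. This gives
$$\mathbb E\exp(s\cdot\Xi)\leqslant C\exp(C|s|^{2a}),\qquad s\in\mathbf R^m,$$
uniformly in $\varepsilon$ and $\theta\in\Theta$. By Chernoff's bound, $\mathbb E\exp(c|\Xi|^\mu)\leqslant C$ for some $c>0$, where $\mu=2a/(2a-1)>2$.

Let $x=\Gamma^{-1}y$. Let $\mathbb E'$ denote expectation after the mean of $\xi$ is shifted to $x\cdot g$. This change of measure has relative entropy $\frac12x\cdot\Gamma_0x$, and under it $\xi(g)\sim N(\Gamma_0x,\Gamma_0)$. The entropy inequality gives
$$\mathbb E'|\Xi|^\mu\leqslant C(1+|y|^2).$$

Let $\mathcal N_\Sigma$ be the density of $e$. By Jensen's inequality and the identity $y-\Gamma_0x=\Sigma x$,
$$\begin{aligned}\log\mathbb E\,\mathcal N_\Sigma(y-\langle f,u_\varepsilon\rangle)&\geqslant\mathbb E'\log\mathcal N_\Sigma(y-\langle f,u_\varepsilon\rangle)-\tfrac12x\cdot\Gamma_0x\\&\geqslant-\tfrac12x\cdot\Gamma x-C(1+|x|\,\mathbb E'|\Xi|+\mathbb E'|\Xi|^2).\end{aligned}$$
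Since $1+2/\mu=\nu$ and $4/\mu\leqslant\nu$, the last bracket is at most $C(1+|y|^\nu)$.

By theorem 2 without measurement error, $\langle f,u_\varepsilon\rangle$ converges in law. The expectation on the left therefore tends to $p(y;\theta)$. ∎

### B.7. Proof of theorem 4

We have $1-p/U\leqslant1-\ell/U$. By Appendix A.4, one acceptance coin needs at most $19U(y)/\ell(y)$ copies of $\hat p$ on average. By theorem 3 and Wald's identity, its expected cost is at most $CU(y)/\ell(y)$.

In part (a) the proposal density is $U/\int U$. An accepted proposal therefore has density $p(\cdot\,;\theta)$, and each trial succeeds with probability $1/\int U$. The expected cost of one trial is at most
$$C\int\frac{U(y)^2}{\ell(y)}\,\mathrm dy=CC_1^3\int\exp(-\tfrac18y\cdot\Gamma^{-1}y)\,\mathrm dy<\infty .$$

In part (b) the acceptance probability is proportional to the likelihood and is at least $\ell(y)/U(y)$. An accepted value therefore has the posterior law, and each trial has finite expected cost.

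In both cases the trials are independent and identically distributed, so Wald's identity gives a finite expected total cost. ∎
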